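# Exact limits of assisted estimation for gene expression graphical models with weak edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gene network can be built from expressions only (GeO) or conditionally on regulators (GeR). Yi et al. (2021) proposed estimating the two jointly under a hierarchy: every GeR edge is a GeO edge. Their error bound for the GeR network shows no gain from the hierarchy or from expression-only subjects. We determine how large the gain can be. Consider sparse Gaussian models with $p$ genes, $q$ regulators, and edge partial correlations of size at least $\kappa$, in a weak-edge asymptotic regime. We find the minimax threshold for exact recovery, including its constant, for every combination of the two sample sizes, with and without the hierarchy. Without expression-only subjects, the hierarchy does not move the threshold. With many such subjects and no limit on the strength of regulation, the critical number of subjects with regulator data is $\max\{\kappa^{-1}\log p,\ 8\kappa^{-2}\log\min(p,q)\}$ under the hierarchy, and of order $\kappa^{-2}\log p$ without it. The saving is unbounded when $q=p^{o(1)}$. In the same setting, testing the hierarchy takes more than a third of the subjects with regulator data needed to do without it.

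**KEYWORDS:** assisted estimation, graphical models, hierarchy, minimax lower bounds, sharp thresholds

## 1 | INTRODUCTION

Gaussian graphical models (GGMs) are a standard way of describing how gene expressions depend on each other. For a single network with $p$ genes, degree $d$, and minimum partial correlation $\kappa$, recovery needs at least order $\kappa^{-2}\log p$ subjects (Wang et al., 2010). Order $d\kappa^{-2}\log p$ suffices without eigenvalue conditions (Misra et al., 2020). For sufficiently sparse, well-conditioned models, the factor $d$ can be dropped (Ren et al., 2015).

Expressions are influenced by regulators such as copy number variations and microRNAs. When these are measured, one can also construct a network conditional on them (Chen et al., 2016; Yin & Li, 2011; Yuan & Zhang, 2014). Yi et al. (2021) argued that this gene-expression-regulator (GeR) network should be a subgraph of the gene-expression-only (GeO) network. They estimated both from $n_1$ expression-only subjects and $n_2$ paired subjects, who have both types of data. Their Theorem 1, stated for estimates restricted to the true supports, bounds the entrywise GeR error by a multiple of $\sqrt{\log(p\vee q)/n_2}$. Resolving an edge of strength $\kappa$ with this bound takes order $\kappa^{-2}\log(p\vee q)$ paired subjects, however large $n_1$ is. Separate estimation has the same order.

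Other forms of information borrowing have been analyzed. Examples include partially shared graphs (Sihag & Tajer, 2019), transfer from similar precision matrices (Li et al., 2023), and regression with blockwise-missing covariates (Risebrow & Berrett, 2026). Closest to the hierarchy, Zhang et al. (2021) use a known superset of the edges to replace $\log p$ by the logarithm of the size of that superset. A GeO network may have order $p$ edges, so that argument gives no gain in order here. To our knowledge, neither a lower bound for assisted estimation nor a proof that it can improve the order is available.

Our goal is to find the exact worst-case value of assistance for sparse networks with weak edges (Conditions 1–4 below). This study advances the literature in three ways. First, we obtain the recovery threshold under the hierarchy, with matching constants, for all $(n_1,n_2)$. In the paired sample size, $\log p$ need only be multiplied by $\kappa^{-1}$, and $\kappa^{-2}$ multiplies $\log\min(p,q)$. Second, we obtain the threshold without the hierarchy, which separates the value of the assumption from that of the extra data. Third, we obtain the threshold for testing the hierarchy when the GeO network is recoverable.

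## 2 | METHODS

### 2.1 | Strategy

Let $Y\in\mathbb R^p$ be the expressions and $X\in\mathbb R^q$ the regulators, with $(Y,X)\sim N(0,\Omega^{-1})$. Let $\widetilde\Omega$ be the precision matrix of $Y$. The GeO and GeR edge sets, $\widetilde E$ and $E$, are the off-diagonal supports of $\widetilde\Omega$ and $\Omega_{YY}$. The hierarchy states that $E\subseteq\widetilde E$. The two matrices differ by
$$\Delta=\Omega_{YY}-\widetilde\Omega=\Omega_{YX}\Omega_{XX}^{-1}\Omega_{XY},$$
which is positive semidefinite with rank at most $q$. The ratio $h_i=\Delta_{ii}/\Omega_{ii}$ is the partial $R^2$ of gene $i$ on the regulators, given the other genes.

Under the hierarchy, once $\widetilde E$ is known, it remains to decide which of its edges the regulators remove. Two facts help.

* Removing an edge $\{i,j\}$ of strength $\kappa$ forces $h_i+h_j$ to be at least about $2\kappa$. An $R^2$ of this size can be detected among $p$ candidates with order $\kappa^{-1}\log p$ subjects.
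* A sparse positive semidefinite matrix of low rank has few nonzero rows. When $q$ is small, few edges pass this screening, and only those need an estimate accurate to order $\kappa$.

#### 2.1.1 | Remarks

Several ingredients are borrowed. The low rank of $\Delta$ underlies latent variable GGMs (Chandrasekaran et al., 2012). Our count of its nonzero rows is the classical bound for orthogonal representations (Lovász, 1979). Bivariate regression and its linear expansion follow Ren et al. (2015), and the use of best subsets follows Misra et al. (2020). Drton and Perlman (2007) shrink conditioning sets using a known supergraph. We combine the two samples as Anderson (1957) does. Thresholds that are sums of two square roots are known for Gaussian sequences (Butucea et al., 2018). Guo and Richardson (2020) study marginal versus conditional independence for three variables.

### 2.2 | Assisted estimation

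We observe $n_1\ge0$ copies of $Y$ and $n=n_2$ copies of $(Y,X)$, all independent. Put $N=n_1+n_2$. For a pair $e=\{i,j\}$ and a set $A$ of variables, let $K(e\mid A)$ be the inverse of the $2\times2$ sample residual second-moment matrix from regressing $(Y_i,Y_j)$ on $A\setminus e$. A *best* set for gene $i$ minimizes its residual sum of squares.

Version H of the procedure assumes the hierarchy, and version U does not. The inputs $d,s,\kappa,\eta,b_1,b_2$ are defined in Section 2.4.

1. Using all $N$ subjects, find for each gene a best set $\widetilde A_i$ of at most $d$ other genes. Put $\widetilde K^N_e=K(e\mid\widetilde A_i\cup\widetilde A_j)$. Declare $e$ a GeO edge if
$$\frac{|\widetilde K^N_{e,ij}|}{(\widetilde K^N_{e,ii}\widetilde K^N_{e,jj})^{1/2}}>2\sqrt{\frac{\log p}{N}}+\eta\kappa .$$
Let $\mathcal N_i$ be the neighbors of $i$ in this network.

2. Now use the paired subjects. In version H, let $A_i$ be $\mathcal N_i$ together with a best addition of at most $s$ regulators. In version U, let $A_i$ be a best set of at most $d$ other genes and $s$ regulators. Put
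$$K_e=K(e\mid A_i\cup A_j),\qquad \widehat\Delta_e=K_e-K(e\mid\mathcal N_i\cup\mathcal N_j),$$
$$T_e=\frac{|\widehat\Delta_{e,ij}+\widetilde K^N_{e,ij}|}{(K_{e,ii}K_{e,jj})^{1/2}},\qquad T'_e=\frac{|\widehat\Delta_{e,ij}|}{(K_{e,ii}K_{e,jj})^{1/2}},\qquad \Pi_e=\operatorname{tr}(\widehat\Delta_eK_e^{-1}).$$

3. Obtain the GeR network from the estimated GeO network.
   * **H:** Delete an edge if both $\Pi_e\ge2(1-\eta)\kappa$ and $T_e\le\kappa/2$. Here $\Pi_e$ is Pillai's trace.
   * **U:** Delete an edge if $T_e\le\kappa/2$. Add a GeO non-edge if $T'_e>b+\eta\kappa$. Take $b=b_2$ if $\widehat\Delta_{e,kk}/K_{e,kk}>\kappa$ for both $k\in e$, and $b=b_1$ otherwise.

If a required inverse does not exist, the output is arbitrary.

### 2.3 | A small example

Let $Y_k=\sqrt\kappa\,X+\sqrt{1-\kappa}\,\epsilon_k$ for $k=1,2$, with $X,\epsilon_1,\epsilon_2$ independent standard normals. Conditioning on $X$ removes a GeO edge of strength $\kappa$. The evidence is a gene–regulator correlation of $\sqrt\kappa$, which is much larger than the edge.

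Now let $Y_1$ and $Y_2$ be independent. Suppose that $X$ has correlation $1/2$ with $Y_1$ and correlation of order $\kappa$ with $Y_2$. Conditioning creates an edge of order $\kappa$. The only evidence is a correlation of order $\kappa$, and $Y_2$ could be any gene. The hierarchy excludes this expensive search.

### 2.4 | Statistical properties

For $d\ge1$, $s\ge2$, $\kappa>0$, and $h\in(0,1]$, let $\mathcal U$ be the class of positive definite $\Omega$ satisfying Conditions 1–3. Let $\mathcal H$ be the subclass satisfying the hierarchy.

**Condition 1.** Both networks have maximum degree at most $d$. Each row of $\Omega_{YX}$ has at most $s$ nonzero entries.

**Condition 2.** $|\widetilde\Omega_{ij}|\ge\kappa(\widetilde\Omega_{ii}\widetilde\Omega_{jj})^{1/2}$ on $\widetilde E$, and $|\Omega_{ij}|\ge\kappa(\Omega_{ii}\Omega_{jj})^{1/2}$ on $E$.

**Condition 3.** $h_i\le h$ for every gene.

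Condition 3 is vacuous when $h=1$. There is no eigenvalue or incoherence condition, and gene–regulator effects may be arbitrarily small. Put $m=\min(p,q)$. All parameters may vary with $p$, subject to the following.

**Condition 4.** $m\to\infty$, $\ \log q=O(\log p)$, $\ \log d=o(\log m)$, and $(d+s)\kappa=o(h)$.

For fixed $d,s,h$, the last requirement is just $\kappa\to0$. Define $g=2h-h^2$, $\ \sigma^2=(1-g)/N+g/n$, and
$$a_0=(2+\sqrt2)\sqrt{\frac{\log p}{N}},\qquad a_1=\sigma\sqrt{8\log m},\qquad a_2=\frac{\log p}{n},$$
$$b_1=\sqrt{\frac{2h\log(mp)}n},\qquad b_2=\sqrt{\frac{4g\log m}n},$$
$$a_3=b_1+\sqrt{\frac{2h\log m}n},\qquad a_4=b_2+\sqrt{\frac{2g\log m}n}.$$
Fix $\varepsilon\in(0,1)$, and define $\eta$ by $1-2\eta=1/(1+\varepsilon)$.

**Theorem 1 (with the hierarchy).** *Assume Condition 4, and let $\kappa_H=\max(a_0,a_1,a_2)$.*

*(I) If $\kappa\ge(1+\varepsilon)\kappa_H$, version H recovers both networks with probability tending to one, uniformly over $\mathcal H$.*

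*(II) If $\kappa\le(1-\varepsilon)\kappa_H$, then $\inf_{\widehat E}\sup_{\mathcal H}\Pr(\widehat E\ne E)\to1$, where the infimum is over all estimators.*

**Theorem 2 (without the hierarchy).** *Assume Condition 4, and let $\kappa_U=\max(a_0,a_1,a_3,a_4)$. Statements (I) and (II) hold with $\kappa_U$, version U, and $\mathcal U$ in place of $\kappa_H$, version H, and $\mathcal H$.*

For testing $\mathcal H$ against $\mathcal U\setminus\mathcal H$, define the risk as the sum of the worst-case type I and type II error probabilities.

**Theorem 3 (testing the hierarchy).** *Assume Condition 4, and let $\kappa_T=\max(b_1,b_2)$.*

*(I) If $\kappa\ge(1+\varepsilon)\max(a_0,\kappa_T)$, the test that rejects when version U adds an edge has risk tending to zero.*

*(II) If $\kappa\le(1-\varepsilon)\kappa_T$, every test has risk at least $1-o(1)$, however large $n_1$ is.*

Each term is the cost of one task. The single-network baseline $a_0$ pays for finding $\widetilde E$. The term $a_1$ pays for deciding edges between regulated genes, and $a_2$ for locating an edge removed by a weak regulator. The terms $a_3$ and $a_4$ pay for finding created edges with one or two strongly regulated endpoints. Proofs are in the Appendix.

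### 2.5 | Computation

The subset searches examine at most $(p+q)^{d+s}$ sets per gene, and the other regressions involve $O(d+s)$ variables. The running time is polynomial for fixed $d$ and $s$. The procedure uses the class parameters, and we do not claim adaptivity to them.

## 3 | COMPARISON OF DESIGNS

This section solves the thresholds for $n_2$, always under Condition 4.

**Paired subjects only.** If $n_1=0$, then $a_0$ dominates every other term whenever $a_0\le1$. The critical sample size is $(2+\sqrt2)^2\kappa^{-2}\log p$, with or without the hierarchy.

**Many expression-only subjects.** If $N\kappa^2/\log p\to\infty$, the critical numbers of paired subjects are
$$n_H=\max\Big\{\frac{\log p}{\kappa},\ \frac{8g\log m}{\kappa^2}\Big\},$$
$$n_U=\frac1{\kappa^2}\max\Big\{2h\big(\sqrt{\log(mp)}+\sqrt{\log m}\big)^2,\ (2+\sqrt2)^2g\log m\Big\}.$$
Since $h\le g\le2h$,
$$\frac{n_U}{n_H}\asymp\min\Big\{\frac h\kappa,\ \frac{\log p}{\log m}\Big\}.$$
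This ratio tends to infinity exactly when $q=p^{o(1)}$. For example, take $d,s$ fixed, $h=1$, $q=\lceil\log p\rceil$, and $\kappa=(\log p)^{-1/2}$. Then $n_U\sim2(\log p)^2$, whereas $n_H\sim(\log p)^{3/2}$.

**TABLE 1.** Critical number of paired subjects, to first order

| Task and design | $q=p^{o(1)}$ | $q\ge p$ |
|---|---|---|
| Recovery, $n_1=0$, either class | $(2+\sqrt2)^2\kappa^{-2}\log p$ | $(2+\sqrt2)^2\kappa^{-2}\log p$ |
| Recovery, large $n_1$, no hierarchy | $2h\kappa^{-2}\log p$ | $(2+\sqrt2)^2g\kappa^{-2}\log p$ |
| Recovery, large $n_1$, hierarchy | $\max\{\kappa^{-1}\log p,\ 8g\kappa^{-2}\log q\}$ | $8g\kappa^{-2}\log p$ |
| Testing the hierarchy, large $n_1$ | $2h\kappa^{-2}\log p$ | $4g\kappa^{-2}\log p$ |

**Checking the assumption.** We have $\max(a_3,a_4)\le(1+2^{-1/2})\kappa_T$ and $(1+2^{-1/2})^2<3$. Suppose that $N\kappa^2/\log p\to\infty$ and that the hierarchy can be tested consistently with $n_2$ paired subjects. By Theorems 2 and 3, both networks can then be recovered from $3n_2$ paired subjects without assuming it.

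## 4 | DISCUSSION

Assisted estimation can need far fewer paired subjects than the bound of Yi et al. (2021) suggests, and Theorem 1 gives the limit of the improvement under Conditions 1–4. In the worst case, the assistance runs in one direction. The proofs show that $a_0$ is the threshold for the GeO network alone, whether or not regulators are measured.

Yi et al. suggest inspecting the fitted networks for signs that the hierarchy fails. By Theorem 3, no such diagnostic is uniformly reliable at the sample sizes where the hierarchy gives an unbounded saving. There it must be justified on biological grounds.

These results concern worst-case exact recovery. They do not contradict the finite-sample gains that Yi et al. report when all subjects are paired. We have not treated strong edges or polynomially growing degrees, nor determined whether their penalized estimator attains the thresholds.

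## APPENDIX

### A.1 | Preliminaries

In A.1 and A.2, all $o(\cdot)$ terms are uniform over the class and over pairs. "Whp" means with probability tending to one uniformly. The procedure is scale invariant, so in these two sections we take $\Omega_{ii}=1$ for every gene. Write $\mathbb P_n$ and $\mathbb P_N$ for averages over the paired subjects and over all subjects. We use two standard facts.

**(F1)** Call a sample *$\delta$-accurate* on a set of Gaussian coordinates if its second-moment matrix $S$ and the covariance $\Sigma$ satisfy $(1-\delta)\Sigma\preceq S\preceq(1+\delta)\Sigma$. For linear forms $f,f'$ in these coordinates, this implies $|(\mathbb P_n-\mathbb E)ff'|\le\delta\,\mathrm{sd}(f)\,\mathrm{sd}(f')$. For $k$ coordinates and $k+t\le n$, it holds with $\delta=C\sqrt{(k+t)/n}$ with probability at least $1-2e^{-t}$ (Davidson & Szarek, 2001). Hence, if $M\to\infty$ and $k\log M=o(n)$, it holds whp on all $k$-subsets of a pool of at most $M$ coordinates, with $\delta^2=O(k\log M/n)$.

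**(F2)** If $\zeta$ is standard Gaussian, $\mathsf A$ is symmetric, and $Q=\zeta^\top\mathsf A\zeta-\operatorname{tr}\mathsf A$, then
$$\Pr\big(|Q|>\sqrt{2t\operatorname{Var}Q}+2t\|\mathsf A\|_{\rm op}\big)\le2e^{-t}$$
(Boucheron et al., 2013, Example 2.12).

Let $R=\{i:\Delta_{ii}>0\}$, and let $\mathcal F$ be the set of edges of $\widetilde E$ that meet $R$.

**Lemma 1.** *We have $|R|\le(2d+1)m$, so $|\mathcal F|\le m^{1+o(1)}$. Also, $\Omega_{ij}=\widetilde\Omega_{ij}$ unless $i,j\in R$.*

*Proof.* The graph of $\Delta$ has degree at most $2d$, so $R$ contains an independent set of size at least $|R|/(2d+1)$. On that set $\Delta$ is diagonal and nonsingular, so its size is at most $\operatorname{rank}\Delta\le m$. The last claim follows from $\Delta\succeq0$. ∎

**Lemma 2.** *Let $V\sim N(0,\Theta^{-1})$, $W=\Theta V$, and $e=\{i,j\}$. For $k\in e$, let $A_k\not\ni k$ be a possibly data-dependent set on which $V_k$ has mean squared residual at most $\mathbb P_nW_k^2/\Theta_{kk}^2$. Let $F$ be the union of $A_i$, $A_j$, and the supports of rows $i,j$ of $\Theta$. If the sample is $\delta$-accurate on $F$ with $\delta\le1/2$, then for $k,l\in e$,*
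$$\big|K(e\mid A_i\cup A_j)_{kl}-\Theta_{kl}+(\mathbb P_n-\mathbb E)W_kW_l\big|\le4\delta^2\sqrt{\Theta_{kk}\Theta_{ll}}.$$

*Proof.* Scale so that $\Theta_{ii}=\Theta_{jj}=1$. The precision matrix $\Theta'$ of $V_F$ agrees with $\Theta$ in rows $i,j$. Write $\Theta'^{1/2}S\Theta'^{1/2}=I+H$, where $\|H\|_{\rm op}\le\delta$. The identity $(I+H)^{-1}=I-H+H^2(I+H)^{-1}$ gives
$$K(e\mid F)=(S^{-1})_{ee}=2\Theta_{ee}-\mathbb P_nW_eW_e^\top+G,\qquad 0\preceq G\preceq2\delta^2\Theta_{ee}.$$
Adding regressors decreases the residual matrix, so $K(e\mid F)-K(e\mid A_i\cup A_j)\succeq0$. The $k$th diagonal entry of $K(e\mid A_i\cup A_j)$ is the reciprocal of the mean squared residual of $V_k$ on a superset of $A_k$. It is therefore at least $1/\mathbb P_nW_k^2\ge2-\mathbb P_nW_k^2$.

Thus both this difference and $G$ are positive semidefinite with diagonal entries at most $2\delta^2$. All their entries are bounded by $2\delta^2$ in absolute value. Finally, $\mathbb EW_kW_l=\Theta_{kl}$. ∎

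Since $W_k/\Theta_{kk}$ is the population residual, the hypothesis on $A_k$ holds whenever $A_k$ fits at least as well as the true neighborhood of $k$. In every application below, $|F|\le5(d+s)$.

Now put $W=\Omega_{YY}Y+\Omega_{YX}X$, $Z=\widetilde\Omega Y$, and $U=W-Z$. Both $W$ and $Z$ have cross-covariance $I$ with $Y$. Hence $U$ is independent of $Y$, and $\operatorname{Cov}U=\Delta$. Define
$$\mu_e=(\mathbb P_N-\mathbb E)Z_iZ_j,\quad \nu_e=(\mathbb P_n-\mathbb E)(W_iW_j-Z_iZ_j),\quad g_e=1-(1-h_i)(1-h_j)\le g.$$
Note that $\nu_e=0$ if $e$ does not meet $R$.

**Lemma 3.** *If $t/n=o(\kappa)$, each of the following holds with probability at least $1-2e^{-t}$:*
$$|\nu_e|\le\sqrt{2g_et/n}+o(\kappa+|\Omega_{ij}|),\qquad |\nu_e+\mu_e|\le\sigma\sqrt{2t}+o(\kappa+|\Omega_{ij}|).$$

*Proof.* Let $v=\operatorname{Var}(Z_iZ_j)=1-g_e+\widetilde\Omega_{ij}^2$. The variable $W_iW_j-Z_iZ_j$ has constant conditional mean given $Y$. It is therefore uncorrelated with $Z_iZ_j$ and has variance $1+\Omega_{ij}^2-v$. Using $n\le N$ and $v\ge1-g_e$,
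$$\operatorname{Var}\nu_e\le\frac{g_e+\Omega_{ij}^2}n,\qquad \operatorname{Var}(\nu_e+\mu_e)=\frac{1+\Omega_{ij}^2-v}n+\frac vN\le\sigma^2+\frac{\Omega_{ij}^2}n.$$
Both quadratic forms have operator norm at most $3/n$. Apply (F2). ∎

For a union bound over at most $M$ pairs, we take $t=\log M+\sqrt{\log m}$.

### A.2 | Proofs of the upper bounds

In each statement (I), the terms in the relevant maximum are at most $(1-2\eta)\kappa$.

**The GeO network.** Since $a_0\le\kappa$, we have $d\log p/N=o(\kappa)$. By (F1) and Lemma 2, whp for all pairs,
$$\widetilde K^N_{e,ij}=\widetilde\Omega_{ij}-\mu_e+o(\kappa)(\widetilde\Omega_{ii}\widetilde\Omega_{jj})^{1/2},\qquad \widetilde K^N_{e,kk}=(1+o(1))\widetilde\Omega_{kk}.\tag{1}$$
Here $\operatorname{Var}\mu_e=(\widetilde\Omega_{ii}\widetilde\Omega_{jj}+\widetilde\Omega_{ij}^2)/N$. Apply (F2) to the at most $p^2$ non-edges and the at most $p^{1+o(1)}$ edges. Whp, the Step 1 statistic is at most $2\sqrt{\log p/N}+o(\kappa)$ on non-edges, and at least
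$$\kappa-\sqrt{2\log p/N}-o(\kappa)\tag{2}$$
on edges. As $a_0\le(1-2\eta)\kappa$, Step 1 returns $\widetilde E$ whp.

We may therefore analyze Steps 2 and 3 with the true, deterministic neighborhoods $\mathcal N_i$. This changes the output only on an event of vanishing probability.

**Theorem 1(I).** The inequality $a_1\le\kappa$ gives $\log m/n\le\kappa^2/h$. Also $\log q=O(\log m)$. By Condition 4,
$$(d+s)\log(mq)/n=o(\kappa).\tag{3}$$

*Edges in $\mathcal F$.* The regulators, the endpoints of $\mathcal F$, and their GeO neighbors form a deterministic pool of $m^{O(1)}$ variables. By (F1) and (3), whp the paired sample is $\delta$-accurate on all its subsets of size at most $5(d+s)$, with $\delta^2=o(\kappa)$.

By the hierarchy, the neighbors of gene $k$ in the joint graph lie in $\mathcal N_k$ together with at most $s$ regulators. Lemma 2 thus applies to both matrices defining $\widehat\Delta_e$. For $e\in\mathcal F$ it gives
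$$K_e=\Omega_{ee}+O(\delta),\qquad \widehat\Delta_{e,ij}=\Delta_{ij}-\nu_e+o(\kappa),\qquad \widehat\Delta_{e,kk}=h_k+O(\delta\sqrt{h_k}+\delta^2).\tag{4}$$
The last expression uses $W_k^2-Z_k^2=2Z_kU_k+U_k^2$ and (F1). Combining (1) and (4),
$$T_e=(1+o(1))\,|\Omega_{ij}-\nu_e-\mu_e+o(\kappa)|.$$
By Lemmas 1 and 3, whp $|\nu_e+\mu_e|\le a_1/2+o(\kappa+|\Omega_{ij}|)$ throughout $\mathcal F$. Since $a_1/2\le(1/2-\eta)\kappa$,
$$T_e\le\kappa/2\iff e\notin E\qquad(e\in\mathcal F).\tag{5}$$

*Removed edges pass the screening.* Let $e\in\widetilde E\setminus E$. Then $e\in\mathcal F$ and $\Omega_{ee}=I$. With $\bar h=h_i+h_j$,
$$\bar h/2\ge|\Delta_{ij}|=|\widetilde\Omega_{ij}|\ge\kappa\sqrt{(1-h_i)(1-h_j)}\ge\kappa(1-\bar h).$$
Hence $\bar h\ge2\kappa/(1+2\kappa)$. In version H, $\widehat\Delta_e\succeq0$. So (4) yields $\Pi_e=(1+o(1))\bar h\ge(2-o(1))\kappa$, and by (5) the edge is deleted.

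*Edges outside $\mathcal F$ fail the screening.* Let $e\in\widetilde E\setminus\mathcal F$. Then $e\in E$, and rows $i,j$ of $\Omega_{YX}$ vanish. With $B=(\mathcal N_i\cup\mathcal N_j)\setminus e$, the pair $Y_e$ is a linear function of $Y_B$ plus a Gaussian error independent of $(Y_B,X)$.

Let $\Xi$ be the $n\times2$ matrix of whitened errors. Let $Q_0$ project onto the orthogonal complement of the data columns of $Y_B$. For a set $J$ of regulators, let $Q_J$ project onto the span of $Q_0X_J$. For the selected set $J$, which has size at most $2s$,
$$\Pi_e=\operatorname{tr}\{(\Xi^\top Q_0\Xi)^{-1}\Xi^\top Q_J\Xi\}.$$
The matrix $\Xi^\top Q_0\Xi$ is Wishart with at least $n-2d$ degrees of freedom. Since $(d+\log p)/n\to0$, (F1) shows that whp it equals $n(I+o(1))$ for all these edges.

For fixed $J$, $\operatorname{tr}(\Xi^\top Q_J\Xi)$ is $\chi^2_{2|J|}$. There are at most $pd(q+1)^{2s}$ choices of $(e,J)$. Apply (F2) with $t=\log\{mpd(q+1)^{2s}\}$, which is $\log p+o(n\kappa)$ by (3). Whp, for all these edges,
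$$\Pi_e\le(1+o(1))\frac{4s+4\sqrt{st}+2t}{n}=2a_2+o(\kappa)<2(1-\eta)\kappa.$$
They are all retained. ∎

**Theorem 2(I).** Now $b_1\le\kappa$ gives $(d+s)\log(p+q)/n=o(\kappa)$. We can take all variables as the pool, so (4) holds for every pair. The search in version U includes the true neighborhoods, so the hierarchy is not needed.

Equivalence (5) follows as before. For $e\in\widetilde E\setminus\mathcal F$, we have $\Delta_{ee}=0$ and $\nu_e=0$. Then (2) and (4) give $T_e\ge(2-\sqrt2-o(1))\kappa>\kappa/2$. All deletions are therefore correct.

For $e\notin\widetilde E$, (4) gives $T'_e=(1+o(1))|\Omega_{ij}-\nu_e+o(\kappa)|$. It also shows that $\widehat\Delta_{e,kk}/K_{e,kk}$ is below $\kappa$ if $k\notin R$, and above $\kappa$ if $h_k\ge2\kappa$. Hence the pairs lie in two deterministic families.

* A pair assigned $b_2$ lies inside $R$. There are at most $m^{2+o(1)}$ such pairs, and $g_e\le g$.
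* A pair assigned $b_1$ has $\min(h_i,h_j)<2\kappa$, so $g_e\le h+2\kappa=(1+o(1))h$. Moreover $\nu_e=0$ except on the at most $(mp)^{1+o(1)}$ pairs meeting $R$.

By Lemma 3, whp $T'_e\le b+o(\kappa)$ for all $e\notin\widetilde E\cup E$. No false edge is added.

The edges of $E\setminus\widetilde E$ lie inside $R$, so there are at most $m^{1+o(1)}$ of them. By Lemma 3 and $\max(a_3,a_4)\le(1-2\eta)\kappa$, whp each satisfies
$$T'_e\ge\kappa-\sqrt{2g_e\log m/n}-o(\kappa)\ge b+2\eta\kappa-o(\kappa).$$
They are all added. ∎

**Theorem 3(I).** The proof that no false edge is added used only the bounds on $a_0,b_1,b_2$. This controls the type I error. Under an alternative, fix one $e\in E\setminus\widetilde E$. Lemma 3 with $t=\sqrt{\log m}$ gives $|\nu_e|=o(|\Omega_{ij}|)$ whp. Thus $T'_e\ge(1-o(1))\kappa>b+\eta\kappa$, and the test rejects. ∎

### A.3 | Hidden matchings

Let $P_0,P_1$ be centered Gaussian laws whose covariances $\Sigma_0,\Sigma_1$ are $I+o(1)$ in operator norm. Put $\ell=\log(dP_1/dP_0)$ and $\mathcal I=\|\Sigma_1-\Sigma_0\|_F^2/2$. Let $\lambda_k$ be the eigenvalues of $\Sigma_0^{1/2}\Sigma_1^{-1}\Sigma_0^{1/2}-I$. For each fixed real $t$,
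$$\log\mathbb E_0e^{t\ell}=\tfrac12\sum_k\{t\log(1+\lambda_k)-\log(1+t\lambda_k)\}=\{t(t-1)/2+o(1)\}\,\mathcal I.\tag{6}$$

A *unit* is a standard Gaussian vector of dimension one or two. Consider left units $\zeta_u$, right units $\zeta'_v$, a matrix $\Gamma$ with $\|\Gamma\|_F=1$, and a positive $\theta\to0$. A *matched* pair has $\operatorname{Cov}(\zeta_u,\zeta'_v)=\theta\Gamma$. The units are jointly Gaussian, and all other cross-covariances vanish. We observe $n$ independent copies. Fix $\varepsilon'>0$.

**Lemma 4.** *Take $2L_1$ left units and $L_1+L_2$ right units, where $1\le L_1\le L_2$ and $L_2\to\infty$. Choose a matching of size $L_1$ uniformly. If $n\theta^2\asymp\log L_2$ and*
$$\theta\sqrt n\le(1-\varepsilon')\big\{\sqrt{2\log(L_1L_2)}+\sqrt{2\log L_1}\big\},$$
*then every estimator finds the matching with probability tending to zero.*

*Proof.* Maximum likelihood is the Bayes rule. It suffices to show that, with probability tending to one, the true matching does not maximize the likelihood.

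By (F1), we may assume that the second-moment matrix $S$ of any two units is $I+O(\theta)$. Relative to independence, the log likelihood of a candidate matching is a sum of terms $\ell_{uv}$ over its pairs. With $\Sigma=\begin{pmatrix}I&\theta\Gamma\\ \theta\Gamma^\top&I\end{pmatrix}$ and $c_{uv}=\mathbb P_n\zeta_u^\top\Gamma\zeta'_v$,
$$\ell_{uv}=-\tfrac n2\big[\log\det\Sigma+\operatorname{tr}\{(\Sigma^{-1}-I)S\}\big]=n\theta\{c_{uv}-\theta/2+O(\theta^2)\}.$$

To find the law of the $c_{uv}$, condition only on the left data, assumed to satisfy the second-moment bound. For the $L_1$ matched pairs, the $c_{uv}$ are independent normals with means $(1+o(1))\theta$ and variances $(1+o(1))/n$. Their minimum is at most
$$\theta-\sqrt{2\log L_1/n}+o_P(\theta).$$

There are $L_1L_2$ left–right pairs of unmatched units. Their $c_{uv}$ are centered and jointly normal, with
$$\operatorname{Cov}(c_{uv},c_{u'v'})=\mathbf 1\{v=v'\}\,\mathbb P_n(\zeta_u^\top\Gamma\Gamma^\top\zeta_{u'})/n.$$
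The variances are $(1+o(1))/n$, and the other covariances are $o(1/n)$. By the Sudakov–Fernique comparison with independent normals, their expected maximum is at least $(1-o(1))\sqrt{2\log(L_1L_2)/n}$. By Gaussian concentration, the maximum is within $O_P(n^{-1/2})=o_P(\theta)$ of its mean.

This maximum exceeds the preceding minimum by at least $\varepsilon'\theta-o_P(\theta)$. Exchanging the two corresponding pairs gives a matching with larger likelihood. ∎

**Lemma 5.** *Take $L_1$ left units and $L_2$ right units, with $L_1L_2\to\infty$, and match one uniformly chosen pair. If $n\theta^2\le2(1-\varepsilon')\log(L_1L_2)$, the total variation distance between this mixture and independence tends to zero.*

*Proof.* The likelihood ratio is $\Lambda=(L_1L_2)^{-1}\sum_{u,v}e^{\ell_{uv}}$. Matching preserves the law of each unit. So, under independence, $e^{\ell_{uv}}$ has conditional mean one given the data of either unit.

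For independent centered variables and $1\le r\le2$, $\mathbb E|\sum\xi_k|^r\le2\sum\mathbb E|\xi_k|^r$ (von Bahr & Esseen, 1965). Apply this over $v$ given all left data, and then over $u$ given the data of $v$. With (6),
$$\mathbb E_0|\Lambda-1|^r\le8(L_1L_2)^{1-r}\,\mathbb E_0e^{r\ell_{11}}=8(L_1L_2)^{1-r}e^{\{r(r-1)/2+o(1)\}n\theta^2}.$$
This tends to zero for any $r\in(1,2]$ with $r(1-\varepsilon')<1$. ∎

### A.4 | Proofs of the lower bounds

For Theorems 1(II) and 2(II), pass to a subsequence on which one term $a$ attains the maximum. More data cannot increase the minimax error. By repeatedly doubling $(n_1,n_2)$, we may assume
$$(1-\varepsilon)a/2\le\kappa\le(1-\varepsilon)a.$$
This supplies the condition $n\theta^2\asymp\log L_2$ in each use of Lemma 4.

Unused variables are independent standard normals. Every construction has degree at most one and at most two regulators per gene. Those for $a_0,a_1,a_2$ lie in $\mathcal H$, and those for $a_3,a_4$ lie in $\mathcal U$.

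**The term $a_0$.** Let the units be single genes, independent of the regulators. Take $\theta=\kappa$ and $L_1=L_2=\lfloor p/4\rfloor$. Both networks equal the matching. Apply Lemma 4 with $N$ observations.

**The term $a_2$.** Form $\lfloor p/2\rfloor$ independent pairs of standard normal genes, each with correlation $\kappa$. The right units are the standardized sums of the pairs. The differences are independent of everything else. The left units are two regulators. Take $L_1=1$, $L_2=\lfloor p/2\rfloor-1$, and $\theta^2=2\kappa/(1+\kappa)$.

In the matched pair, given $X$, both $(Y_i+Y_j)/\sqrt2$ and $(Y_i-Y_j)/\sqrt2$ have variance $1-\kappa$. So exactly this edge is removed, and $h_i=h_j=\kappa/(1+\kappa)\le h$. The law of $Y$ does not depend on the matching, so expression-only subjects carry no information.

Since $n\theta^2\le2(1-\varepsilon)\log p$, Lemma 4 applies. Knowing $E$ identifies the right unit, and a guess of the left unit succeeds with probability $1/2$. Hence the probability of recovering $E$ tends to zero.

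**Regulated units.** Fix $\gamma\in(0,1)$ so small that $(1+\gamma)^2(1-\varepsilon)^2/(1-\gamma)\le1-\varepsilon$. Put $h'=(1-\gamma)h$ and $g'=2h'-h'^2\ge(1-\gamma)g$. Define
$$y=(1,0)^\top,\qquad x=(\sqrt{h'},\sqrt{1-h'})^\top,\qquad w=(\sqrt{1-h'},-\sqrt{h'})^\top.$$
A *regulated unit* $\zeta\in\mathbb R^2$ consists of the gene $y^\top\zeta$ and the regulator $x^\top\zeta$. The vectors $x,w$ are orthonormal, and $y=\sqrt{h'}\,x+\sqrt{1-h'}\,w$.

Let two regulated units have cross-covariance $c\,xx^\top+\Psi$, with $c=o(1)$ and $\|\Psi\|_F^2=o(\kappa)$. Given the regulators, the genes equal $\sqrt{1-h'}\,(w^\top\zeta,\,w^\top\zeta')$ up to a shift. The pair $(w^\top\zeta,w^\top\zeta')$ has covariance $O(\|\Psi\|_F)$ with the regulators, so conditioning changes its covariance matrix by $O(\|\Psi\|_F^2)$. Therefore
$$\operatorname{Corr}(Y_i,Y_j)=ch'+\Psi_{11},\qquad \operatorname{Corr}(Y_i,Y_j\mid X)=w^\top\Psi w+O(\|\Psi\|_F^2).\tag{7}$$
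Also $\operatorname{Var}(Y_i\mid Y_j,X)=(1-h')\{1-O(\|\Psi\|_F^2)\}$ and $\operatorname{Var}(Y_i\mid Y_j)\le1$. Thus $h_i\le h'+o(\kappa)\le h$ eventually, and likewise for $h_j$.

We will use the matrix
$$\Gamma_*=\{ww^\top-(1-h')yy^\top\}/\sqrt{g'},$$
which satisfies $\|\Gamma_*\|_F=1$, $\ \Gamma_{*,11}=0$, and $w^\top\Gamma_*w=\sqrt{g'}$.

**The term $a_1$.** Put $\tau=(1+\gamma)\kappa$ and $\sigma'^2=(1-g')/N+g'/n$, so that $(1-\gamma)\sigma^2\le\sigma'^2\le\sigma^2$. Form $\lfloor m/2\rfloor$ independent blocks of two regulated units, with $c=\kappa/h'$. In each block, an independent fair coin chooses between $\Psi=0$ and
$$\Psi=\frac{\tau}{\sigma'^2}\Big\{\frac{1-h'}{N}\,yy^\top+\frac{\sqrt{g'}}{n}\,\Gamma_*\Big\}.$$
For the latter, $w^\top\Psi w=\tau$, $\ \Psi_{11}\ge0$, and $\|\Psi\|_F^2\le\tau^2/g'=o(\kappa)$. By (7), every block has a GeO edge of strength at least $\kappa$. Its GeR edge is absent under the first choice and has strength at least $\kappa$ under the second.

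For all the data of one block, the quantity in (6) is
$$\mathcal I=n\|\Psi\|_F^2+n_1\Psi_{11}^2=\tau^2/\sigma'^2\le8(1-\varepsilon)\log m,$$
and $\mathcal I\to\infty$. By (6) and the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6), under $P_0$ the ratio $\ell/\mathcal I$ satisfies a large deviation principle with speed $\mathcal I$ and rate function $(z+1/2)^2/2$. The Bayes error for one coin is thus at least
$$\tfrac12P_0(\ell>0)=e^{-(1+o(1))\mathcal I/8}\ge m^{-1+\varepsilon-o(1)}.$$
The blocks are independent, and $E$ determines all the coins. The probability of recovering $E$ is at most $(1-m^{-1+\varepsilon-o(1)})^{\lfloor m/2\rfloor}\to0$. This completes Theorem 1(II). ∎

**The term $a_3$.** Let the left units be regulated units and the right units single genes. Take $\Gamma=(0,-1)^\top$, $\ \theta=\kappa/\sqrt{h'}$, $\ L_1=\lfloor m/4\rfloor$, and $L_2=\lfloor p/4\rfloor$.

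For every matching, $Y\sim N(0,I)$. So $\widetilde E$ is empty, and expression-only subjects carry no information. A matched pair has conditional correlation
$$\theta\sqrt{h'}\,\{1-(1-h')\theta^2\}^{-1/2}\ge\kappa.$$
Its partial $R^2$ values are $h'+O(\theta^2)$ and $\theta^2$. Both are eventually at most $h$, because $\theta^2=o(\kappa)$. Thus $E$ is the matching, and Lemma 4 applies.

**The term $a_4$.** Let all units be regulated. Take $\Gamma=\Gamma_*$, $\ \theta=(1+\gamma)\kappa/\sqrt{g'}$, and $L_1=L_2=\lfloor m/4\rfloor$. Again $Y\sim N(0,I)$. By (7) with $c=0$, a matched pair has conditional correlation $(1+\gamma+o(1))\kappa$. So $E$ is the matching, and Lemma 4 applies. This completes Theorem 2(II). ∎

**Theorem 3(II).** Pass to a subsequence on which $b_1$ or $b_2$ attains the maximum. Use the units and the values of $\Gamma,\theta,L_1,L_2$ from the construction for $a_3$ or $a_4$, respectively. With no matched pair, both networks are empty and the model lies in $\mathcal H$. With one matched pair, it lies in $\mathcal U\setminus\mathcal H$.

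The law of $Y$ is the same throughout, and $n\theta^2\le2(1-\varepsilon+o(1))\log(L_1L_2)$. By Lemma 5, every test has risk at least $1-o(1)$. ∎

## REFERENCES

Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *Journal of the American Statistical Association*, 52, 200–203.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

Butucea, C., Ndaoud, M., Stepanova, N. A., & Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics*, 46, 1837–1875.

Chandrasekaran, V., Parrilo, P. A., & Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Annals of Statistics*, 40, 1935–1967.

Chen, M., Ren, Z., Zhao, H., & Zhou, H. (2016). Asymptotically normal and efficient estimation of covariate-adjusted Gaussian graphical model. *Journal of the American Statistical Association*, 111, 394–406.

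Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces* (Vol. 1). Elsevier.

Dembo, A., & Zeitouni, O. (1998). *Large deviations techniques and applications* (2nd ed.). Springer.

Drton, M., & Perlman, M. D. (2007). Multiple testing and error control in Gaussian graphical model selection. *Statistical Science*, 22, 430–449.

Guo, F. R., & Richardson, T. S. (2020). On testing marginal versus conditional independence. *Biometrika*, 107, 771–790.

Li, S., Cai, T. T., & Li, H. (2023). Transfer learning in large-scale Gaussian graphical models with false discovery rate control. *Journal of the American Statistical Association*, 118.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1–7.

Misra, S., Vuffray, M., & Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *Conference on Learning Theory*.

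Ren, Z., Sun, T., Zhang, C.-H., & Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics*, 43, 991–1026.

Risebrow, B. M., & Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Sihag, S., & Tajer, A. (2019). Structure learning with side information: Sample complexity. *Advances in Neural Information Processing Systems*.

von Bahr, B., & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 299–303.

Wang, W., Wainwright, M. J., & Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. *IEEE International Symposium on Information Theory*.

Yi, H., Zhang, Q., Sun, Y., & Ma, S. (2021). Assisted estimation of gene expression graphical models. *Genetic Epidemiology*. doi:10.1002/gepi.22377.

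Yin, J., & Li, H. (2011). A sparse conditional Gaussian graphical model for analysis of genetical genomics data. *Annals of Applied Statistics*, 5, 2630–2650.

Yuan, X.-T., & Zhang, T. (2014). Partial Gaussian graphical model estimation. *IEEE Transactions on Information Theory*, 60, 1673–1687.

Zhang, Q., Zheng, Y., & Honorio, J. (2021). Meta learning for support recovery in high-dimensional precision matrix estimation. *International Conference on Machine Learning*.
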